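# On outlying eigenvalues of symmetrized autocovariance matrices of linear time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Aue and Paul found the limiting spectral distribution of the symmetrized lag-$\tau$ sample autocovariance matrix of a $p$-dimensional linear process as $p/n\to c\in(0,\infty)$. It is shown here that, in contrast to the white noise case, their theorem cannot be strengthened to exclude eigenvalues outside the limiting support. The lag $\tau\ge1$ is fixed, the innovation entries are i.i.d. with finite fourth moment, and the coefficient matrices are Hermitian, simultaneously diagonalizable, summable in norm and free of spikes. In this setting the outliers are located exactly: they converge in pairs to the zeros of an explicit $\tau\times\tau$ determinant. The limiting operator norm is at least $c\gamma/\pi$, where $\gamma$ is the average coordinate variance, and the constant $1/\pi$ is optimal. For every $c$ and $\tau$, there are factor-free processes whose limiting distribution at lag $\tau$ is exactly that of white noise, but which have arbitrarily many outliers, arbitrarily far from the bulk.

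## 1. Introduction

Much of high-dimensional inference treats eigenvalues that separate from the bulk of a spectrum as evidence of signal. Convergence of the empirical spectral distribution (ESD) does not justify this, since a bounded number of eigenvalues has no effect on the limit. One also needs to know that noise alone leaves the complement of the limiting support empty. For sample covariance matrices, such results are due to Bai and Silverstein [1] and, for separable models, to Paul and Silverstein [19].

For a time series $X_1,\dots,X_n$, the corresponding objects are the symmetrized sample autocovariances
$$
\mathbf C_\tau=\frac1{2n}\sum_{t=1}^{n-\tau}\bigl(X_tX_{t+\tau}^*+X_{t+\tau}X_t^*\bigr).
$$
In the white noise case, Jin et al. [13] obtained the limiting ESD and Wang et al. [21] proved that there are no outliers. Bai et al. [4] used these facts to estimate the orders of a dynamic factor model by counting outliers. Liu, Aue and Paul [16] extended the limiting ESD to linear processes with simultaneously diagonalizable coefficients, describing it through a Stieltjes kernel. They suggested that such processes serve as the null model for factor detection, with thresholds derived from the limiting spectrum. Bhattacharjee and Bose [8] obtained limiting ESDs for more general coefficients and for polynomials in the autocovariances. To our knowledge, it has not been determined whether the null model of [16] has outliers of its own.

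The closest earlier work comes from large deviations for Gaussian quadratic forms. There it is known that a product of two Toeplitz matrices can have eigenvalues outside the range of the product of the symbols; see Bercu, Gamboa and Rouault [7] and Bercu, Bony and Bruneau [6]. The latter paper identifies the limiting spectrum with that of a product of Toeplitz operators. It computes an isolated eigenvalue when the symbols are an AR(1) spectral density and $\alpha+\cos\nu$. That eigenvalue is absent at $\alpha=0$, the value relevant to $\mathbf C_1$.

This paper contributes the following, under Assumption 2.1 below.

1. The limits and multiplicities of all outliers of $\mathbf C_\tau$ are expressed through the Stieltjes kernel of [16]. The coordinates may have different spectral densities, and the innovations need not be Gaussian.
2. The number of eigenvalues beyond a given point on either side of the bulk is given by one integral, with an error smaller than $\tau$.
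3. The lower bound $\lim\|\mathbf C_\tau\|\ge c\gamma/\pi$ is proved and shown to be sharp.
4. Explicit examples show that the limiting ESD of $\mathbf C_\tau$ bounds neither the number nor the size of its outliers.

Section 2 states the main results. Section 3 treats finite moving averages, and Section 4 shows how tapering the data removes the outliers. The proof is outlined in Section 5 and carried out in Sections 6–10.

## 2. Main results

Let $X_t=\sum_{\ell\ge0}\mathbf A_\ell Z_{t-\ell}$, where $Z_t=(Z_{1t},\dots,Z_{pt})^T$. Throughout, $\tau\ge1$ is fixed and $p/n\to c\in(0,\infty)$.

**Assumption 2.1.**

(a) The $Z_{jt}$, $j\in\mathbb N$, $t\in\mathbb Z$, are i.i.d. with mean zero, $\mathbb E|Z_{jt}|^2=1$ and $\mathbb E|Z_{jt}|^4<\infty$. They are real, or complex with independent real and imaginary parts of variance $1/2$.

(b) The coefficients are nonrandom, with $\mathbf A_\ell=\mathbf U\operatorname{diag}(f_\ell(\lambda_1),\dots,f_\ell(\lambda_p))\mathbf U^*$. Here $\mathbf U$ is unitary (orthogonal in the real case), the $f_\ell$ are fixed continuous real functions on a Euclidean space, and $f_0=1$. The empirical distribution of $\lambda_1,\dots,\lambda_p$ converges weakly to a probability distribution $F^{\mathbf A}$.

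(c) Every $\lambda_j$ lies in $\Lambda=\operatorname{supp}F^{\mathbf A}$, and $\bar f_\ell=\sup_\Lambda|f_\ell|$ satisfies $\sum_\ell\bar f_\ell<\infty$.

The first part of (c) excludes spikes in the coefficients. The second is weaker than the condition $\sum_\ell\ell\bar f_\ell<\infty$ of [16].

Write $\langle f\rangle=(2\pi)^{-1}\int_0^{2\pi}f(\nu)\,d\nu$, and set
$$
g(\nu)=\cos(\tau\nu),\qquad h(\lambda,\nu)=\Bigl|\sum_{\ell\ge0}f_\ell(\lambda)e^{i\ell\nu}\Bigr|^2,\qquad \gamma=\int\langle h(\lambda,\cdot)\rangle\,dF^{\mathbf A}(\lambda).
$$
Thus $\gamma=\lim p^{-1}\mathbb E\|X_t\|^2$. The Stieltjes kernel of [16] is the unique solution of
$$
K_\tau(z,\nu)=\int\biggl[\Bigl\langle\frac{g\,h(\lambda,\cdot)}{1+cgK_\tau(z,\cdot)}\Bigr\rangle-z\biggr]^{-1}h(\lambda,\nu)\,dF^{\mathbf A}(\lambda)\tag{2.1}
$$
for which $K_\tau(\cdot,\nu)$ is the Stieltjes transform of a measure of mass $\int h(\lambda,\nu)\,dF^{\mathbf A}(\lambda)$. Deleting the last factor $h(\lambda,\nu)$ in (2.1) gives the Stieltjes transform $s_\tau$ of the limiting ESD $F_\tau$. Sections 5 and 8 confirm that these facts persist under (c).

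Let $\mathcal S=\operatorname{supp}F_\tau$, $e_-=\min\mathcal S$ and $e_+=\max\mathcal S$. Put
$$
k=cK_\tau,\qquad a(z,\nu)=1+g(\nu)k(z,\nu).
$$
By Lemma 5.1, $a$ extends to $z\in\mathbb C\setminus\mathcal S$ and never takes values in $(-\infty,0]$. Using the principal logarithm and the zeros $\nu_r=(2r-1)\pi/(2\tau)$, $r=1,\dots,2\tau$, of $g$, define
$$
\mathcal N(z)=-\frac\tau\pi\Bigl\langle\frac{\log a(z,\cdot)}{g}\Bigr\rangle,\qquad
\vartheta_r(z)=\frac1{4\pi}\int_0^{2\pi}\log a(z,\nu)\cot\frac{\nu_r-\nu}2\,d\nu,
$$
$$
\mathcal D(z)=\det\biggl[\frac1{2\tau}\sum_{r=1}^{2\tau}e^{i(l-j)\nu_r-i\vartheta_r(z)}\biggr]_{j,l=0}^{\tau-1}.\tag{2.2}
$$
The integrands are bounded because $\log a=O(|g|)$.

**Theorem 2.1.** *Let Assumption 2.1 hold. Let $J\subset\mathbb R\setminus\mathcal S$ be a compact interval or closed half-line whose finite endpoints are not zeros of $\mathcal D$. With probability one, for all large $n$, the number of eigenvalues of $\mathbf C_\tau$ in $J$ is twice the number of zeros of $\mathcal D$ in $J$, both counted with multiplicity.*

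If $\mathcal D(x)\ne0$, let $\mathcal M(x)$ be this eventual number of eigenvalues for $J=[x,\infty)$ when $x>e_+$, and for $J=(-\infty,x]$ when $x<e_-$.

**Theorem 2.2.** *Let Assumption 2.1 hold.*

(a) *There is a probability measure $\mu$ on $\mathcal S$ such that*
$$
\mathcal N(z)=\frac{\tau c\gamma}{\pi}\int\frac{d\mu(y)}{z-y}.
$$

(b) *The count $\mathcal M(x)$ is even and $\bigl|\mathcal M(x)-|\mathcal N(x)|\bigr|<\tau$. In particular, for $\tau=1$ it is the even integer nearest to $|\mathcal N(x)|$.*

(c) *If $\tau=1$, or more generally if every $h(\lambda,\cdot)$ has period $2\pi/\tau$, then $\mathcal D=\cos^\tau(\pi\mathcal N/(2\tau))$.*

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\mathbf C_\tau$.

**Theorem 2.3.** *Under Assumption 2.1, for each fixed $j$, $\sigma_j$ converges almost surely to a constant $\sigma_j^\infty$, and $\sigma_{2j-1}^\infty=\sigma_{2j}^\infty$. Moreover,*
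$$
e_-+\frac{\tau c\gamma}{\pi(2j-2+\tau)}\le\sigma^\infty_{2j}\le e_++\frac{\tau c\gamma}{\pi(2j-\tau)},\tag{2.3}
$$
*where the upper bound is asserted for $2j>\tau$. Almost surely,*
$$
\lim_{n\to\infty}\|\mathbf C_\tau\|\ge\frac{c\gamma}{\pi}.\tag{2.4}
$$
*For every $c$ and $\tau$, the constant $1/\pi$ in (2.4) is the largest possible.*

Outliers are therefore forced whenever $c\gamma/\pi$ exceeds the width $e_+-e_-$ of the bulk. The next result makes $\gamma$ large without changing the bulk at all. For $\kappa\in\{1/2,2\}$ and odd $m\ge1$, let $\mathbf A_\ell=\alpha_\ell\mathbf I$, where
$$
\sum_{\ell\ge0}\alpha_\ell w^\ell=\frac{(1+w^{2m\tau})^{\kappa}}{(1+w^{2\tau})^{1/2}},\qquad |w|<1.\tag{2.5}
$$

**Theorem 2.4.** *Fix $c$, $\tau$ and $\kappa$, and let the innovations satisfy Assumption 2.1(a). The processes (2.5) satisfy Assumption 2.1, and for $\kappa=2$ they also satisfy $\sum_\ell\ell|\alpha_\ell|<\infty$. Furthermore:*

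(a) *$F_\tau$ does not depend on $m$. For $\kappa=1/2$ it is the limiting ESD for white noise.*

(b) *For $m=1$, $\mathcal D$ has no zeros in $\mathbb R\setminus\mathcal S$, so there are no outliers.*

(c) *As $m\to\infty$, $\gamma/\log m$ tends to $4/\pi^2$ for $\kappa=1/2$ and to $6/\pi$ for $\kappa=2$. For all $m$ and $j$,*
$$
e_-\le\sigma_i^\infty-\frac{c\gamma}{(2j-1)\pi}\le e_+,\qquad 2\tau(j-1)<i\le2\tau j.
$$
*In particular, every $\sigma_i^\infty$ tends to infinity with $m$.*

**Remark 2.1.** Theorem 2.4 concerns one lag at a time. The processes (2.5) can be told apart by their variances, and by Theorem 2.1 the kernel $K_\tau$ does determine the outliers. The information is lost in passing from $K_\tau$ to $F_\tau$.

## 3. Examples and applications

### 3.1. Scalar coefficients

Suppose that $h(\lambda,\nu)=h(\nu)$. Then $K_\tau=s_\tau h$, and by (2.1) the function $u=-cs_\tau(z)$ solves
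$$
z=\chi(u):=\frac cu+\Bigl\langle\frac{gh}{1-ugh}\Bigr\rangle.\tag{3.1}
$$
Since $1/\chi$ is injective near $0$, this determines $s_\tau$ near infinity. Hence $F_\tau$ depends on $h$ only through the law of $gh$ under the uniform distribution of $\nu$. The next lemma follows the method of Silverstein and Choi [20].

**Lemma 3.1.** *Suppose that $u>0$, $a=1-ugh>0$ and $c>\langle(1-1/a)^2\rangle$. Then $x=\chi(u)$ exceeds $e_+$, and $-cs_\tau(x)=u$.*

*Proof.* One has $-v^2\chi'(v)=c-\langle(vgh/(1-vgh))^2\rangle$. The average increases with $v\in(0,u]$, so $\chi'<0$ there. Thus $\chi$ has an analytic inverse on a neighborhood of $[x,\infty)$. This inverse is real on the real axis and agrees with $-cs_\tau$ near infinity. Analytic continuation and Stieltjes inversion give the claim. $\square$

### 3.2. Moving averages of finite order

**Proposition 3.1.** *Let $\tau=1$, and consider an MA($q$) process satisfying Assumption 2.1. If $q\le1$, there are no outliers. In general, at most $2\lfloor(q+2)/4\rfloor$ of the $\sigma_j^\infty$ exceed $e_+$. For each $q$, some MA($q$) process attains this bound for all sufficiently large $c$.*

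*Proof.* For real $x\notin\mathcal S$, $a(x,\cdot)$ is a positive even trigonometric polynomial of degree at most $q+1$. By the Fejér–Riesz theorem it is a multiple of $\prod_{j=1}^{q+1}|1-\rho_je^{i\nu}|^2$, where $|\rho_j|<1$ and the $\rho_j$ are closed under conjugation.

The phase $\vartheta_1$ is half the conjugate function of $\log a$ at $\pi/2$, so
$$
\vartheta_1=\operatorname{Im}\sum_j\log(1-i\rho_j)=-\sum_j\arctan\rho_j.
$$
Also $\vartheta_1=-\pi\mathcal N/2$, by (9.2) below. Since $|\operatorname{Re}\arctan\rho|<\pi/4$ in the unit disk, $|\mathcal N(x)|<(q+1)/2$.

By Theorem 2.2, $\mathcal N$ is strictly decreasing on $(e_+,\infty)$, and outliers occur in pairs where $\mathcal N$ is an odd integer. There are $\lfloor(q+2)/4\rfloor$ positive odd integers below $(q+1)/2$. This proves the first two assertions.

For the last, let $0<\rho<1$ and $\beta=2\rho/(1+\rho^2)$. The positive trigonometric polynomial $\beta\sum_{j=0}^q(1-\beta\cos\nu)^j$ equals $uh$ for some $u>0$ and some scalar MA($q$) filter. Then $1-ugh=(1-\beta\cos\nu)^{q+1}$. For large $c$, Lemma 3.1 gives $x>e_+$ with $\mathcal N(x)=(2/\pi)(q+1)\arctan\rho$. It remains to take $\rho$ close to $1$. $\square$

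### 3.3. Twice differenced white noise

Let $X_t=Z_t-2Z_{t-1}+Z_{t-2}$ and $\tau=1$. *If $c>556/125$, exactly two of the $\sigma_j^\infty$ exceed $e_+$, and both equal $2c/3+4/15$.*

To verify this, put $y=\cos\nu$, so that $h=4(1-y)^2$, and take $u=3/2$. Then
$$
a=1-6y(1-y)^2=|a_+(e^{i\nu})|^2,\qquad a_+(w)=1+\tfrac12(1-w)^3.
$$
The polynomial $a_+$ has no zeros in the closed unit disk, and $a_+(0)>0$. Hence $e^{i\vartheta_1}=a_+(i)=-i$, so that $\cos\vartheta_1=0$.

The Yule–Walker equations for $1/a$ give $\langle y^j/a\rangle=7/5,\ 3/5,\ 2/5$ for $j=0,1,2$. Averaging the identity
$$
\frac{d}{d\nu}\,\frac{(114y^2-192y+56)\sin\nu}{a}=\frac{25}{a^2}-\frac{169-158y+36y^2}{a}
$$
gives $\langle a^{-2}\rangle=781/125$. Therefore $\langle(1-1/a)^2\rangle=556/125$ and $\chi(3/2)=2c/3+4/15$. The claim follows from Lemma 3.1, Theorem 2.1 and Proposition 3.1.

### 3.4. Dynamic factor models

The processes of Theorem 2.4 and Section 3.3 have independent, identically distributed coordinate series, so they contain no common factor. Counting the eigenvalues of $\mathbf C_\tau$ outside $\mathcal S$ would nevertheless report factors, even if $F_\tau$ were known exactly. By Theorem 2.4, no fixed threshold depending only on $c$ and $F_\tau$ is valid over the whole null model.

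## 4. An extension to tapered data

Each pair of outliers arises from the two ends of the sample. This suggests a data taper, a classical remedy for end effects in spectral analysis (see Dahlhaus [11]). For $b\in\mathbb N$, let $\mathbf C_\tau^{[b]}$ be computed from $\eta_tX_t$ in place of $X_t$, where
$$
\eta_t=\min\{1,\ t/b,\ (n+1-t)/b\}.
$$
Fewer than $2b$ observations are changed, so the limiting ESD is still $F_\tau$.

**Theorem 4.1.** *Let Assumption 2.1 hold and let $J\subset\mathbb R\setminus\mathcal S$ be a compact interval. There is $b_0$, depending on the process, $c$, $\tau$ and $J$, such that for each fixed $b\ge b_0$, almost surely, $\mathbf C_\tau^{[b]}$ has no eigenvalue in $J$ for all large $n$.*

## 5. The structure of the proof

### 5.1. Outline

As in [16], the lag operator is replaced by a cyclic shift. For Gaussian MA($q$) processes the periodic model has no outliers, and it differs from $\mathbf C_\tau$ by a matrix of bounded rank. That difference is negligible for the ESD, but it decides the outliers. It is treated through a perturbation determinant, as is customary for spiked models [5], and the limiting determinant is evaluated by Wiener–Hopf factorization. Interpolation then removes Gaussianity, and norm approximation removes the restriction to finite order.

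The following published results are used.

**(R1) Strong asymptotic freeness** (Male [17], Theorem 1.6, for the GUE; Fan, Sun and Wang [12], Section 4.2, for the GOE). Say that a finite family of matrices converges strongly if the normalized trace and the norm of every $*$-polynomial in it converge to those of a limiting family in a $C^*$-algebra with faithful trace. If deterministic matrices converge strongly, then almost surely they converge strongly jointly with a normalized GUE or GOE matrix. The limit of the latter is a standard semicircular element free from the other limits.

**(R2) Universality of the spectrum** (Brailovskaya and van Handel [10], Section 2.2). Let $\mathbf H=\mathbf H_0+\sum_i\mathbf H_i$ be $D\times D$, with $\mathbf H_0$ nonrandom Hermitian and the $\mathbf H_i$ independent, centered, Hermitian and of norm at most $R$. Put
$$
v^2=\|\mathbb E(\mathbf H-\mathbf H_0)^2\|,\qquad v_*^2=\sup_{\|x\|=\|y\|=1}\mathbb E|x^*(\mathbf H-\mathbf H_0)y|^2.
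$$
With probability at least $1-De^{-t}$, the spectra of $\mathbf H$ and of a Gaussian Hermitian matrix with the same mean and covariance are within Hausdorff distance $C(v_*t^{1/2}+R^{1/3}v^{2/3}t^{2/3}+Rt)$. The constant $C$ is universal.

**(R3) The largest singular value** ([3], Theorem 5.8). For an i.i.d. centered array with variance $s^2$ and finite fourth moment, the norm of its $p\times n$ corner, divided by $\sqrt n$, tends to $s(1+\sqrt c)$ almost surely.

**(R4) Hoffmann-Jørgensen's theorem** ([15], Corollary 6.12). Let $S_i$ be the partial sums of independent elements $V_i$ of a separable Banach space, and let $0<c_i\uparrow\infty$. If $\sup_i\|S_i\|/c_i$ is almost surely finite and $\sup_i\|V_i\|/c_i$ is integrable, then $\sup_i\|S_i\|/c_i$ is integrable.

### 5.2. The kernel outside the support

Equip $\mathcal B=L^\infty(F^{\mathbf A})\oplus L^\infty([0,2\pi])$ with the state
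$$
\varphi(b_1\oplus b_2)=\frac{c\int b_1\,dF^{\mathbf A}+\langle b_2\rangle}{1+c}.
$$
Regard functions of $\lambda$ as elements of the first summand and functions of $\nu$ as elements of the second. Embed $\mathcal B$ in a von Neumann algebra with faithful trace $\varphi$ that contains a standard semicircular element $\mathsf s$ free from $\mathcal B$. Let $\mathsf E$ be the conditional expectation onto $\mathcal B$. Define
$$
\xi=\sqrt{1+c}\sum_{\ell\ge0}(f_\ell\oplus0)\,\mathsf s\,(0\oplus e^{i\ell\nu}),\qquad \mathsf c=\xi g\xi^*,\qquad \mathsf r(z)=(\mathsf c-z)^{-1}.
$$
The inverse, spectrum and distribution of $\mathsf c$ are taken in the algebra compressed by $1\oplus0$.

**Lemma 5.1.** *The element $\mathsf c$ has distribution $F_\tau$ and spectrum $\mathcal S$. For $z\notin\mathcal S$,*
$$
k(z,\nu)=(1+c)\,\varphi\bigl(h(\cdot,\nu)\mathsf r(z)\bigr),\qquad \mathsf E[\xi^*\mathsf r(z)\xi]=\frac{k(z,\cdot)}{a(z,\cdot)},\qquad a(z,\nu)\notin(-\infty,0].\tag{5.1}
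$$

*Proof.* By the free Wick formula ([18], Chapter 9), the expectation of a word in $\xi$, $\xi^*$ and $\mathcal B$ is a sum over noncrossing pairings of the $\xi$'s with the $\xi^*$'s. The pairs are evaluated by
$$
\mathsf E[\xi b_2\xi^*]=\langle hb_2\rangle,\qquad \mathsf E[\xi^*b_1\xi]=c\int hb_1\,dF^{\mathbf A}.
$$
Put $\mathsf m=\mathsf E[\mathsf r]$ and $\mathsf b=\mathsf E[\xi^*\mathsf r\xi]$, and for the moment define $k=c\int h\mathsf m\,dF^{\mathbf A}$. For large $|z|$, expand $\mathsf r$ in powers of $1/z$ and sort the pairings by the partner of the first letter. This gives
$$
\mathsf b=k-kg\mathsf b,\qquad 1+z\mathsf m=\mathsf E[\xi g\xi^*\mathsf r]=\langle h(g-g^2\mathsf b)\rangle\,\mathsf m.
$$
Both identities extend analytically to the resolvent set, which is connected.

The first says that $(1+gk)(1-g\mathsf b)=1$. Hence $\mathsf b=k/a$ and $g-g^2\mathsf b=g/a$, and the second then shows that $k/c$ solves (2.1). It is a Stieltjes kernel by the spectral theorem. It is the only such solution because $h$ is bounded, so that (2.1) is a contraction for large $\operatorname{Im}z$ (compare [16], Theorem 7.3). Consequently $\int\mathsf m\,dF^{\mathbf A}=s_\tau$. Faithfulness of $\varphi$ identifies the spectrum with $\mathcal S$.

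Next, $|a|\ge1/\|1-g\mathsf b\|_\infty$ for almost all $\nu$, and hence for all $\nu$ by continuity. For real $z$, the function $a$ is real, does not vanish and equals $1$ at $\nu_1$, so it is positive. For nonreal $z$, $\operatorname{Im}a=g\operatorname{Im}k$ vanishes only where $g=0$ or $k=0$, and there $a=1$. $\square$

In particular, $k$ is even in $\nu$. The function
$$
\Xi:=\frac{\log a}{g}=\int_0^1\frac{k}{1+sgk}\,ds\tag{5.2}
$$
is jointly continuous and is analytic in $z\notin\mathcal S$. Introduce the trigonometric polynomials
$$
\phi_r(\nu)=\frac{\sin\tau(\nu-\nu_r)}{2\tau}\cot\frac{\nu-\nu_r}{2}
=\frac1{2\tau}\Bigl(1+2\sum_{j=1}^{\tau-1}\cos j(\nu-\nu_r)+\cos\tau(\nu-\nu_r)\Bigr).
$$
Since $\sin\tau(\nu-\nu_r)=(-1)^rg(\nu)$,
$$
\vartheta_r=(-1)^{r-1}\tau\,\langle\Xi\phi_r\rangle.\tag{5.3}
$$
Thus $\mathcal D$ is analytic on $\mathbb C\setminus\mathcal S$. It tends to $1$ at infinity, so its zeros are isolated.

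## 6. Proof for the Gaussian MA($q$) case

In this section the innovations are Gaussian and $f_\ell=0$ for $\ell>q$. Then $k(z,\cdot)$ is a trigonometric polynomial of degree at most $q$.

### 6.1. The periodic model

Let $d=q+\tau$ and $N=n+d$. Identify $\{1-d,\dots,n\}$ with the integers modulo $N$. Let $\mathbf Z=[Z_{1-d}:\cdots:Z_n]$, and let $\mathbf S$ be the cyclic shift for which column $t$ of $\mathbf Z\mathbf S$ is column $t-1$ of $\mathbf Z$. Set
$$
\mathbf Y=n^{-1/2}\sum_{\ell=0}^q\mathbf A_\ell\mathbf Z\mathbf S^\ell,\qquad \mathbf G=\tfrac12(\mathbf S^\tau+\mathbf S^{-\tau}),\qquad \tilde{\mathbf C}=\mathbf Y\mathbf G\mathbf Y^*.
$$
If $\Pi$ projects onto the coordinates $1,\dots,n$, then
$$
\mathbf C_\tau=\mathbf Y\Pi\mathbf G\Pi\mathbf Y^*=\tilde{\mathbf C}+\mathbf Y\Delta\mathbf Y^*,\qquad \Delta=\Pi\mathbf G\Pi-\mathbf G.
$$
For large $n$, $\Delta$ is a fixed matrix supported on the indices $1-d-\tau,\dots,\tau$.

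**Lemma 6.1.** *Almost surely, the spectrum of $\tilde{\mathbf C}$ eventually lies in any given neighborhood of $\mathcal S$. Moreover, for fixed integers $s,t$, the entries of $\mathbf B(z)=\mathbf Y^*(\tilde{\mathbf C}-z)^{-1}\mathbf Y$ satisfy*
$$
\mathbf B_{st}(z)\to\bigl\langle e^{i(s-t)\nu}k/a\bigr\rangle
$$
*almost surely, locally uniformly on $\mathbb C\setminus\mathcal S$.*

*Proof.* View $(p+N)^{-1/2}\mathbf Z$ as an off-diagonal block of a GUE or GOE matrix of size $p+N$. The matrices $\mathbf A_\ell\oplus0$, $\ell\le q$, and $0\oplus\mathbf S$ converge strongly to $f_\ell\oplus0$ and $0\oplus e^{i\nu}$. Convergence of the norms uses $\lambda_j\in\Lambda$. By (R1), $\mathbf Y$ converges strongly to $\xi$, jointly with these matrices. This gives the first assertion.

Fix a nonreal $z$. Replacing $\mathbf Z$ by $\mathbf Z\mathbf S$ preserves its law and conjugates $\mathbf B$ by $\mathbf S$. Hence
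$$
\mathbb E\mathbf B_{st}=\mathbb E\bigl[N^{-1}\operatorname{tr}(\mathbf B\mathbf S^{s-t})\bigr].
$$
The normalized trace converges almost surely to the stated limit, by (R1), polynomial approximation of the resolvent and (5.1). It is bounded by $\|\mathbf Y\|^2/|\operatorname{Im}z|$, so its expectation converges too.

As a function of $\mathbf Z$, $\mathbf B_{st}$ has gradient of norm at most $C_zn^{-1/2}(1+\|\mathbf Y\|)^3$. The Gaussian Poincaré inequality in $L^4$ gives $\mathbb E|\mathbf B_{st}-\mathbb E\mathbf B_{st}|^4=O(n^{-2})$. By the Borel–Cantelli lemma, convergence holds almost surely on a countable dense set of nonreal $z$. The first assertion and Vitali's theorem complete the proof. $\square$

Let $L(f)$ be the Laurent operator with symbol $f$ on $\ell^2(\mathbb Z)$. Let $\Pi$ now denote the projection that deletes the coordinates $1-d,\dots,0$, so that $\Delta=\Pi L(g)\Pi-L(g)$. By Lemma 6.1,
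$$
\frac{\det(\mathbf C_\tau-z)}{\det(\tilde{\mathbf C}-z)}=\det(I+\Delta\mathbf B(z))\longrightarrow\mathcal E(z):=\det\bigl(I+\Delta L(k/a)\bigr)\tag{6.1}
$$
almost surely and locally uniformly. Since $L(a)=I+L(g)L(k)$,
$$
\mathcal E=\det\bigl[(I+\Pi L(g)\Pi L(k))\,L(a)^{-1}\bigr].\tag{6.2}
$$
Every operator determinant here and below is that of the identity plus an operator of finite rank.

### 6.2. The determinant on a half-line

Identify $\ell^2(\mathbb N_0)$ with the Hardy space in the variable $w=e^{i\nu}$. Let $P_+$ be the projection onto nonnegative powers, and let $T(f)=P_+f$ be the Toeplitz operator with symbol $f$. Put $\mathcal T=I+T(g)T(k)$.

**Lemma 6.2.** *For $z\notin\mathcal S$, the operator $T(a)$ is invertible and*
$$
\det\bigl(\mathcal T\,T(a)^{-1}\bigr)=e^{-\tau\langle\log a\rangle/2}\,\mathcal D(z).
$$

*Proof.* Split the Fourier series of $\log a$ into positive and negative powers, giving half the constant term to each part. Exponentiation yields $a=a_-a_+$. The factor $a_+$ is analytic and nonzero for $|w|\le1$, and $a_-$ is analytic and nonzero for $1\le|w|\le\infty$. Also $a_-(\infty)=e^{\langle\log a\rangle/2}$. As usual [9],
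$$
T(a)^{-1}=T(1/a_+)T(1/a_-).
$$
At $\zeta_r=e^{i\nu_r}$, $\log a$ vanishes and its conjugate function equals $2\vartheta_r$. Thus $a_\pm(\zeta_r)=e^{\pm i\vartheta_r}$.

Let $\mathcal P$ be the space of polynomials of degree less than $\tau$. The range of $\mathcal T-T(a)=-P_+g(I-P_+)k$ lies in $\mathcal P$, so the determinant may be computed on $\mathcal P$. There $T(1/a_-)$ is triangular, with determinant $a_-(\infty)^{-\tau}$. It remains to find the determinant of the map $P\mapsto\mathcal T(P/a_+)$ on $\mathcal P$.

Given $P\in\mathcal P$, let $Q=\sum_{j=-\tau}^{\tau-1}Q_jw^j$ interpolate the values $e^{-i\vartheta_r}P(\zeta_r)$ at the $2\tau$ points $\zeta_r$. Explicitly,
$$
Q_j=\frac1{2\tau}\sum_{r=1}^{2\tau}\zeta_r^{-j}e^{-i\vartheta_r}P(\zeta_r).\tag{6.3}
$$
Since $gk=a_-a_+-1$,
$$
\frac{kP}{a_+}=\frac{a_-P-Q}{g}+\frac{Q-P/a_+}{g}.
$$
Both numerators on the right vanish at the $\zeta_r$, which are the zeros of $g=(w^\tau+w^{-\tau})/2$ and are simple. The first fraction is therefore analytic for $|w|\ge1$ and is $O(1/w)$ at infinity. The second is analytic for $|w|\le1$. It follows that
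$$
T(k)\frac P{a_+}=\frac{Q-P/a_+}{g},\qquad\text{and so}\qquad \mathcal T\frac P{a_+}=P_+Q.
$$
By (6.3), the matrix of $P\mapsto P_+Q$ in the monomial basis is the matrix in (2.2). $\square$

### 6.3. The two ends of the sample

Put $\Pi^\perp=I-\Pi$ and $M=\Pi L(g)\Pi L(k)$. Then
$$
I+M=(I+M\Pi^\perp)(I+M\Pi).
$$
The first factor has determinant one, because $M\Pi^\perp$ has finite rank and square zero.

The half-lines $\{t\le-d\}$ and $\{t\ge1\}$ are at distance $d+1$. The symbols $g$, $k$ and $a$ are even and have degree at most $d$. After reflecting the left half-line, therefore,
$$
I+M\Pi=\mathcal T\oplus I\oplus\mathcal T,\qquad \mathcal A:=\Pi L(a)\Pi+\Pi^\perp=T(a)\oplus I\oplus T(a).
$$
The operator $\mathcal A$ is invertible and differs from $L(a)$ by finite rank. By (6.2) and Lemma 6.2,
$$
\mathcal E=\mathcal D^2\,e^{-\tau\langle\log a\rangle}\det\bigl(\mathcal AL(a)^{-1}\bigr).
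$$
The last two factors are analytic and do not vanish on $\mathbb C\setminus\mathcal S$.

The left side of (6.1) has only real zeros. By Hurwitz's theorem, so does $\mathcal D$. Applying that theorem on the disk with diameter $J$ proves Theorem 2.1 for compact $J$ in the Gaussian MA($q$) case.

## 7. Extension to the non-Gaussian case

Result (R2) compares spectra as sets. Multiplicities are recovered by moving along a path on which no eigenvalue crosses a gap, an idea used for exact separation in [2].

**Lemma 7.1.** *Consider an MA($q$) model. Suppose that for Gaussian innovations, almost surely, $\mathbf C_\tau$ eventually has no eigenvalue within a fixed distance $\delta>0$ of $x$. Let $Z$ be a bounded array satisfying Assumption 2.1(a), and let $Z'$ be an independent Gaussian array of the same type. Then, almost surely, $\mathbf C_\tau(Z)$ and $\mathbf C_\tau(Z')$ eventually have the same number of eigenvalues above $x$, and neither has $x$ as an eigenvalue. The same holds for $\mathbf C_\tau^{[b]}$.*

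*Proof.* Write $\mathbf C_\tau=\mathbf V\mathbf J\mathbf V^*$, where
$$
\mathbf V=(2n)^{-1/2}[X_1:\cdots:X_{n-\tau}:X_{1+\tau}:\cdots:X_n],\qquad \mathbf J=\begin{pmatrix}0&\mathbf I\\ \mathbf I&0\end{pmatrix}.
$$
The Hermitian matrix
$$
\mathbf H(Z)=\begin{pmatrix}x\mathbf I&\mathbf V\\ \mathbf V^*&\mathbf J\end{pmatrix}
$$
has Schur complement $x-\mathbf C_\tau$. It is invertible exactly when $x$ is not an eigenvalue, and then
$$
\|\mathbf H^{-1}\|\le(1+\|\mathbf V\|)^2\max\{1,\|(x-\mathbf C_\tau)^{-1}\|\}.
$$
By (R3), there is a constant $\delta'>0$ such that, for any standard Gaussian array, the spectrum of $\mathbf H$ almost surely avoids $[-2\delta',2\delta']$ for large $n$.

For $\theta\in[0,\pi/2]$ let $Z^\theta=Z\cos\theta+Z'\sin\theta$. Fix $\theta$ and condition on $Z'$. The Gaussian counterpart of $\mathbf H(Z^\theta)$ in (R2) is $\mathbf H(Z''\cos\theta+Z'\sin\theta)$, where $Z''$ is a further independent Gaussian array. Unconditionally, its argument is a standard Gaussian array.

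The linear map $\mathbf Z\mapsto\mathbf V$ has norm $O(n^{-1/2})$ with respect to Frobenius norms. Hence $R$ and $v_*$ are $O(n^{-1/2})$, and $v^2\le Dv_*^2=O(1)$. Take $t=3\log n$ in (R2). By the Borel–Cantelli lemma, the spectrum of $\mathbf H(Z^\theta)$ eventually avoids $[-\delta',\delta']$.

By (R3), $\theta\mapsto\mathbf H(Z^\theta)$ is eventually Lipschitz in norm, with a nonrandom constant. A fixed finite net of values of $\theta$ thus shows that $\mathbf H(Z^\theta)$ is eventually invertible for all $\theta$ at once. No eigenvalue of $\mathbf C_\tau(Z^\theta)$ then meets $x$ along the path. Tapering multiplies the columns of $\mathbf V$ by numbers in $[0,1]$ and preserves all these bounds. $\square$

Applying the lemma at both endpoints of $J$ extends the conclusion of Section 6 to bounded innovations.

## 8. Extension to the linear process case

Let $\mathbf X=[X_1:\cdots:X_n]$. A superscript $(q)$ indicates that the coefficients with $\ell>q$ have been deleted.

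**Lemma 8.1.** *Under Assumption 2.1, almost surely,*
$$
\limsup_{n\to\infty}n^{-1/2}\|\mathbf X-\mathbf X^{(q)}\|\le(1+\sqrt c)\sum_{\ell>q}\bar f_\ell.
$$

*Proof.* The variables
$$
\Theta_\ell=\sup_m m^{-1/2}\|(Z_{j,t-\ell})_{1\le j,t\le m}\|
$$
are identically distributed, and they are finite by (R3). We first show that they are integrable.

Enumerate $\mathbb N^2$ square by square, listing each new row and then each new column. Let $V_i$ be the compact operator on $\ell^2(\mathbb N)$ that carries only the $i$th entry of $(Z_{jt})$. Its partial sums satisfy $\|S_i\|\le3\|S_{m^2}\|$ for $(m-1)^2<i\le m^2$. Hence $\sup_i\|S_i\|/i^{1/4}$ is finite almost surely. Moreover,
$$
\mathbb P\Bigl(\sup_i\|V_i\|/i^{1/4}>u\Bigr)\le\sum_{i\ge1}\mathbb P(|Z_{11}|^4>iu^4)\le u^{-4}\,\mathbb E|Z_{11}|^4.
$$
By (R4), $\mathbb E\Theta_0<\infty$, and so $\sum_\ell\bar f_\ell\Theta_\ell<\infty$ almost surely.

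Now $\|\mathbf X-\mathbf X^{(q)}\|\le\sum_{\ell>q}\bar f_\ell\|[Z_{1-\ell}:\cdots:Z_{n-\ell}]\|$, and the $\ell$th norm is at most $\Theta_\ell\max(p,n)^{1/2}$. The claim follows from (R3) and dominated convergence. $\square$

*Proof of Theorem 2.1.* Truncate, center and rescale the innovations, treating real and imaginary parts separately. This gives a bounded array $\check Z$ satisfying Assumption 2.1(a), with $\mathbb E|Z_{11}-\check Z_{11}|^2$ as small as desired. Fix $\delta>0$. By (R3) and Lemma 8.1, for all large $q$ and a suitable truncation level,
$$
\limsup_{n\to\infty}\|\mathbf C_\tau(Z)-\mathbf C_\tau^{(q)}(\check Z)\|<\delta\qquad\text{a.s.}\tag{8.1}
$$
The same choices work for the tapered matrices, for every $b$.

In the limiting model, $\|\mathsf c^{(q)}-\mathsf c\|\to0$. Hence $\mathcal S^{(q)}\to\mathcal S$ in Hausdorff distance and $F_\tau^{(q)}\to F_\tau$ weakly. Together with (8.1) and the theorems of [16] for finite $q$, this confirms that $F_\tau$ is the limiting ESD.

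By (5.1)–(5.3), $\mathcal D^{(q)}\to\mathcal D$ locally uniformly on $\mathbb C\setminus\mathcal S$. In particular, $\mathcal D$ has only real zeros.

Let $J=[x,x']$ and write $J^\varepsilon=[x-\varepsilon,x'+\varepsilon]$. Choose $\delta$ so small that $J^{2\delta}$ misses $\mathcal S$ and $\mathcal D$ has no zeros within $2\delta$ of $x$ or $x'$. By Hurwitz's theorem, for large $q$ the function $\mathcal D^{(q)}$ has as many zeros in each of $J^{-\delta}$ and $J^\delta$ as $\mathcal D$ has in $J$, and none at their endpoints.

Section 7 gives the number of eigenvalues of $\mathbf C_\tau^{(q)}(\check Z)$ in these two intervals. By (8.1) and Weyl's inequality, the number for $\mathbf C_\tau(Z)$ in $J$ eventually lies between them. This settles compact $J$.

Half-lines reduce to compact intervals, because $\mathcal D\to1$ at infinity and $\limsup\|\mathbf C_\tau\|\le(1+\sqrt c)^2(\sum_\ell\bar f_\ell)^2$ almost surely. $\square$

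## 9. Counting the outliers

The zeros of $\mathcal D$ are counted by the winding of a unitary matrix, in the manner of Levinson's theorem in scattering theory.

*Proof of Theorem 2.2.* (a) The integrand in (5.2) has imaginary part $\operatorname{Im}k/|1+sgk|^2$. Hence $\langle\Xi\rangle$ has nonnegative imaginary part in the upper half-plane. It is analytic and real on $\mathbb R\setminus\mathcal S$, and $z\langle\Xi\rangle\to-c\gamma$ at infinity. It is therefore the Stieltjes transform of a measure of mass $c\gamma$ on $\mathcal S$.

(b) Let $x$ be real and outside $\mathcal S$. Let $\mathbf F_1$ and $\mathbf F_2$ be the unitary $\tau\times\tau$ matrices $[\tau^{-1/2}e^{il\nu_r}]_{r,l}$, with $r$ odd and even, respectively. With the same ranges of $r$, put
$$
\mathbf W_j=\mathbf F_j^*\operatorname{diag}(e^{-i\vartheta_r})\mathbf F_j,\qquad \mathbf W=\mathbf W_1\mathbf W_2^*.
$$
These matrices are unitary and real analytic in $x$, and
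$$
\mathcal D=2^{-\tau}\det(\mathbf W_1+\mathbf W_2)=2^{-\tau}\det(\mathbf I+\mathbf W)\det\mathbf W_2.\tag{9.1}
$$
Differentiation in $x$ gives $\mathbf W^*\mathbf W'=-i\mathbf W_2\mathbf R\mathbf W_2^*$, where
$$
\mathbf R=\mathbf F_1^*\operatorname{diag}(\vartheta_r')\mathbf F_1-\mathbf F_2^*\operatorname{diag}(\vartheta_r')\mathbf F_2.
$$

The key fact is that $\mathbf R$ is positive definite. For $v\in\mathbb C^\tau$ let $P(\nu)=\sum_{l<\tau}v_le^{il\nu}$. The identity $\sum_rf(\nu_r)\phi_r=f$ holds for $f=e^{ij\nu}$ with $|j|<\tau$, and hence for $f=|P|^2$. By (5.3),
$$
v^*\mathbf Rv=\frac1\tau\sum_{r=1}^{2\tau}(-1)^{r-1}\vartheta_r'|P(\nu_r)|^2=\langle\Xi'|P|^2\rangle.
$$
Here $\Xi'=k'/a$ is nonnegative. It is positive on the nonempty open set of $\nu$ where $\int h(\lambda,\nu)\,dF^{\mathbf A}(\lambda)>0$. Thus $\mathbf R>0$, and
$$
\operatorname{tr}\mathbf R=\tau\langle\Xi'\rangle=-\pi\mathcal N'.
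$$

On $(e_+,\infty)$, write the eigenvalues of $\mathbf W$ as $e^{i\omega_j(x)}$, $j=1,\dots,\tau$, with $\omega_j$ real analytic ([14], Chapter II). Since $\mathbf W\to\mathbf I$ at infinity, one may take $\omega_j(\infty)=0$. The preceding identities give
$$
\omega_j'<0,\qquad \sum_j\omega_j=\pi\mathcal N.
$$
By (9.1), each passage of an $\omega_j$ through an odd multiple of $\pi$ contributes exactly one to the order of a zero of $\mathcal D$. Hence $\mathcal M(x)=2\sum_jn_j$, where $n_j$ counts the odd multiples of $\pi$ in $(0,\omega_j(x))$. As $\mathcal D(x)\neq0$, one has $|2n_j-\omega_j(x)/\pi|<1$. Summing over $j$ proves (b) for $x>e_+$. For $x<e_-$, normalize the phases at $-\infty$ and argue in the same way.

(c) In this case $\Xi$ is even and has period $2\pi/\tau$. Since $\cos\tau(\nu-\nu_r)=\pm\sin\tau\nu$, only the constant term of $\phi_r$ contributes to (5.3). Therefore
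$$
\vartheta_r=(-1)^r\frac{\pi\mathcal N}{2\tau}.\tag{9.2}
$$
Then $\mathbf W_1+\mathbf W_2=2\cos(\pi\mathcal N/(2\tau))\mathbf I$, and (9.1) gives the claim. $\square$

*Proof of Theorem 2.3.* List the zeros of $\mathcal D$ in $(e_+,\infty)$ as $x_1\ge x_2\ge\cdots$, with multiplicity. If there are only finitely many, continue the list with $e_+$. Theorem 2.1 and the convergence of the ESD show that $\sigma_{2j-1}$ and $\sigma_{2j}$ tend to $x_j$. The smallest eigenvalues converge for the same reason, so $\lim\|\mathbf C_\tau\|$ exists.

For $x>e_+$, Theorem 2.2(a) gives
$$
\frac{\tau c\gamma}{\pi(x-e_-)}\le\mathcal N(x)\le\frac{\tau c\gamma}{\pi(x-e_+)}.\tag{9.3}
$$
Suppose that $\mathcal D(x)\neq0$. If $x>x_j$, then $\mathcal M(x)\le2j-2$, so $\mathcal N(x)<2j-2+\tau$. If $e_+<x<x_j$, then $\mathcal M(x)\ge2j$, so $\mathcal N(x)>2j-\tau$. Letting $x\to x_j$ in (9.3) proves (2.3). The upper bound is trivial when $x_j=e_+$.

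If $x>\lim\|\mathbf C_\tau\|$, then $\mathcal M(x)=\mathcal M(-x)=0$. By Theorem 2.2,
$$
2\tau>\mathcal N(x)-\mathcal N(-x)=\frac{\tau c\gamma}{\pi}\int\frac{2x}{x^2-y^2}\,d\mu(y)\ge\frac{2\tau c\gamma}{\pi x}.
$$
This proves (2.4). Its sharpness is shown at the end of the next proof. $\square$

*Proof of Theorem 2.4.* Since $m$ is odd, $Q(w)=(1+w^{2m\tau})/(1+w^{2\tau})$ is a real polynomial with all its zeros on the unit circle.

For $\kappa=1/2$, the filter is $Q^{1/2}$. This is a finite product of factors $(1-\omega w)^{1/2}$ with $|\omega|=1$, each of which has absolutely summable coefficients. For $\kappa=2$, the filter is $Q^2(1+w^{2\tau})^{3/2}$, so $\alpha_\ell=O(\ell^{-5/2})$. In both cases the $\alpha_\ell$ are real and $\alpha_0=1$.

(a) The filter gives
$$
h(\nu)=\frac{|2\cos m\tau\nu|^{2\kappa}}{|2\cos\tau\nu|},\qquad gh=\tfrac12\operatorname{sgn}(\cos\tau\nu)\,|2\cos m\tau\nu|^{2\kappa}.
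$$
The law of $gh$ is symmetric, as the shift $\nu\mapsto\nu+\pi/\tau$ shows. The law of $|gh|$ does not depend on $m$. By Section 3.1, neither does $F_\tau$. For $\kappa=1/2$ and $m=1$, the process is $X_t=Z_t$.

(b) Let $m=1$ and $x\in\mathbb R\setminus\mathcal S$. Then $a=1-u\operatorname{sgn}(g)|g|^{2\kappa}$ for some real $u$, and positivity of $a$ forces $|u|<1$. Since $2\kappa\ge1$,
$$
|\mathcal N(x)|\le\frac{\tau}{\pi^2}\int_0^{\pi/2}\frac1{\cos\nu}\log\frac{1+\cos\nu}{1-\cos\nu}\,d\nu=\frac\tau2.
$$
By Theorem 2.2(c), $\mathcal D(x)\ne0$.

(c) Changing variables and then summing over the periods of the numerator gives
$$
\gamma=\frac1\pi\int_0^{\pi/2}\frac{|2\sin m\nu|^{2\kappa}}{\sin\nu}\,d\nu=\frac{\langle|2\sin\nu|^{2\kappa}\rangle}{\pi}\log m+O(1).
$$
The average equals $4/\pi$ for $\kappa=1/2$ and $6$ for $\kappa=2$.

By Theorem 2.2(c), for $2\tau(j-1)<i\le2\tau j$ the limit $\sigma_i^\infty$ is the solution of $\mathcal N(x)=(2j-1)\tau$ in $(e_+,\infty)$, if there is one. Otherwise $\sigma_i^\infty=e_+$, and $\mathcal N<(2j-1)\tau$ on that half-line. In either case, (9.3) yields the stated bounds.

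The same argument applies to the left of $e_-$. Hence
$$
\lim_{n\to\infty}\|\mathbf C_\tau\|\le\frac{c\gamma}{\pi}+\max(|e_-|,|e_+|).
$$
The last term does not depend on $m$, while $\gamma\to\infty$. The constant in (2.4) therefore cannot be increased. $\square$

## 10. The tapered case

*Proof of Theorem 4.1.* Consider first a Gaussian MA($q$) process. Formulas (6.1) and (6.2) hold for $\mathbf C_\tau^{[b]}$, with $\Pi$ replaced by the diagonal operator $\Pi_b$ of taper weights. Its entries lie in $[0,1]$, equal $1$ outside a finite set, and change by at most $1/b$ between neighboring coordinates. Hence
$$
\|\Pi_bL(e^{ij\nu})-L(e^{ij\nu})\Pi_b\|\le|j|/b.\tag{10.1}
$$

For $x\in J$ and $\eta\in[0,1]$, one has $1+\eta^2gk\ge\min(1,a)>0$. The reciprocal is smooth in $\nu$, so
$$
\frac1{1+\eta^2gk}=\sum_{j\in\mathbb Z}Q_j(\eta)e^{ij\nu},\qquad \sum_j(1+|j|)\sup_\eta|Q_j(\eta)|\le C,
$$
uniformly in $x\in J$. Put $\mathcal Q=\sum_jQ_j(\Pi_b)L(e^{ij\nu})$. Moving the factors $\Pi_b$ to the left by means of (10.1) gives
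$$
\mathcal Q\bigl(I+\Pi_bL(g)\Pi_bL(k)\bigr)=I+O(1/b)
$$
in operator norm, uniformly on $J$. For large $b$, the operator in parentheses is therefore injective, and the limiting determinant has no zero on $J$. The uniform convergence in (6.1) excludes eigenvalues from $J$.

In the general case, choose $\delta$ such that $J^{3\delta}$ misses $\mathcal S$. Choose $q$ and $\check Z$ such that $J^{2\delta}$ misses $\mathcal S^{(q)}$ and (8.1) holds for every $b$. For large $b$, the Gaussian MA($q$) matrix eventually has no eigenvalue in $J^{2\delta}$. By Lemma 7.1, the matrix built from $\check Z$ has none in $J^\delta$. By (8.1) and Weyl's inequality, $\mathbf C_\tau^{[b]}$ has none in $J$. $\square$

## References

[1] Bai, Z. D. and Silverstein, J. W. (1998). No eigenvalues outside the support of the limiting spectral distribution of large-dimensional sample covariance matrices. *Ann. Probab.* **26** 316–345.

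[2] Bai, Z. D. and Silverstein, J. W. (1999). Exact separation of eigenvalues of large dimensional sample covariance matrices. *Ann. Probab.* **27** 1536–1555.

[3] Bai, Z. D. and Silverstein, J. W. (2010). *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer, New York.

[4] Bai, Z. D., Wang, C., Xue, Y. and Harding, M. (2015). Order determination of large dimensional dynamic factor model. arXiv:1511.02534.

[5] Benaych-Georges, F. and Nadakuditi, R. R. (2011). The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.* **227** 494–521.

[6] Bercu, B., Bony, J.-F. and Bruneau, V. (2007). Spectrum of the product of Toeplitz matrices with application in probability. arXiv:0712.1302.

[7] Bercu, B., Gamboa, F. and Rouault, A. (1997). Large deviations for quadratic forms of stationary Gaussian processes. *Stochastic Process. Appl.* **71** 75–90.

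[8] Bhattacharjee, M. and Bose, A. (2016). Large sample behaviour of high dimensional autocovariance matrices. *Ann. Statist.* **44** 598–628.

[9] Böttcher, A. and Silbermann, B. (1999). *Introduction to Large Truncated Toeplitz Matrices*. Springer, New York.

[10] Brailovskaya, T. and van Handel, R. (2024). Universality and sharp matrix concentration inequalities. *Geom. Funct. Anal.* **34** 1734–1838. arXiv:2201.05142.

[11] Dahlhaus, R. (1988). Small sample effects in time series analysis: A new asymptotic theory and a new estimate. *Ann. Statist.* **16** 808–841.

[12] Fan, Z., Sun, Y. and Wang, Z. (2021). Principal components in linear mixed models with general bulk. *Ann. Statist.* **49** 1489–1513. arXiv:1903.09592.

[13] Jin, B., Wang, C., Bai, Z. D., Nair, K. K. and Harding, M. (2014). Limiting spectral distribution of a symmetrized auto-cross covariance matrix. *Ann. Appl. Probab.* **24** 1199–1225.

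[14] Kato, T. (1976). *Perturbation Theory for Linear Operators*, 2nd ed. Springer, Berlin.

[15] Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer, Berlin.

[16] Liu, H., Aue, A. and Paul, D. (2015). On the Marčenko–Pastur law for linear time series. *Ann. Statist.* **43** 675–712.

[17] Male, C. (2012). The norm of polynomials in large random and deterministic matrices. *Probab. Theory Related Fields* **154** 477–532. arXiv:1004.4155.

[18] Mingo, J. A. and Speicher, R. (2017). *Free Probability and Random Matrices*. Springer, New York.

[19] Paul, D. and Silverstein, J. W. (2009). No eigenvalues outside the support of the limiting empirical spectral distribution of a separable covariance matrix. *J. Multivariate Anal.* **100** 37–57.

[20] Silverstein, J. W. and Choi, S.-I. (1995). Analysis of the limiting spectral distribution of large dimensional random matrices. *J. Multivariate Anal.* **54** 295–309.

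[21] Wang, C., Jin, B., Bai, Z. D., Nair, K. K. and Harding, M. (2015). Strong limit of the extreme eigenvalues of a symmetrized auto-cross covariance matrix. *Ann. Appl. Probab.* **25** 3624–3683.
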